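# Regularized Loss Minimization Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frameworks such as CoCoA⁺ divide the work of each round among many machines, but their number of rounds is polynomial in the condition number $\kappa$. Existing lower bounds explain this only for algorithms with restricted access to the data. We show, under complexity-theoretic assumptions, that an obstacle remains when communication is free and polynomially many machines all see the whole input. First, least squares with a trace-norm plus Euclidean regularizer is P-complete even when $\kappa$ and the inverse accuracy are polynomially bounded. Second, unless EXP = PSPACE, support vector machines and logistic regression cannot be trained in polylogarithmic parallel time, even to constant accuracy. Third, for general regularizers the accelerated rate $\sqrt\kappa$ has the optimal exponent, even for algorithms that are given a full description of the objective: a smaller exponent would parallelize every polynomial-time computation. The main tool is a small-bias set of polynomial size whose inverse-polynomial bias has a sum-of-squares proof of polynomial size.

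## 1. Motivation

The CoCoA⁺ framework of Ma, Konečný, Jaggi, Smith, Jordan, Richtárik and Takáč [1] turns any single-machine solver for regularized loss minimization into a distributed one. Its worst-case number of rounds does not grow with the number of machines. It does not shrink either, and remains proportional to a condition number $\kappa$, or to $\sqrt\kappa$ after acceleration [2]. Once there are enough machines, these rounds account for essentially the whole running time.

Could a better algorithm keep scaling? Ridge regression suggests that it might. It is a linear system, so polynomially many processors solve it in polylogarithmic time [3]. The familiar $\sqrt\kappa$ lower bounds [4, 5] do not decide the matter. Their hard instances are quadratics, which become easy as soon as the algorithm may inspect and invert the matrix. The P-completeness of linear programming [6] does not decide it either. That reduction relies on exponentially fine precision, which learning problems do not ask for.

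This paper studies the regime in which distributed solvers are used, where the regularization parameter and the accuracy are inverse polynomials. We show that such problems can already simulate arbitrary computation.

### 1.1 Contributions

*P-Completeness at Polynomial Accuracy.* Trace-norm regularized least squares is P-complete under logarithmic-space reductions, with $1/\lambda$ and $1/\epsilon$ polynomially bounded. So is semidefinite feasibility with an inverse-polynomial gap. To our knowledge, earlier methods need either exponential precision or reductions of superpolynomial size.

*Standard Losses.* With the Euclidean regularizer, the hinge, squared hinge and logistic losses are all hard for P under reductions of quasi-polynomial size. It is hard even to distinguish an optimal value near zero from an instance on which $w=0$ is nearly optimal. Elastic-net regression is hard as well.

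*Optimality of Acceleration without Oracles.* A circuit of depth $T$ can be encoded with $\kappa=4T^2$, using a regularizer whose conjugate gradient can be evaluated in polylogarithmic time. This matches the accelerated upper bound.

*Certified Small-Bias Sets.* The first two results rest on a fingerprint of the computation whose validity is visible to a small convex program. It makes errors accumulate additively along the circuit.

### 1.2 Outline

Section 2 states the problem and the computational model. Section 3 develops the certificates used in the reductions. Section 4 gives the main results, and Section 5 compares them with earlier work. All proofs are in the appendix.

## 2. Background and Problem Formulation

In [1], the running time of a distributed method is modelled as

$$\mathrm{TIME}=(\text{number of rounds})\times(\text{communication time}+\text{local solver time}).$$

We make communication free and allow the local solvers to be parallel too. A *parallel algorithm* is a uniform family of Boolean circuits of fan-in two. Its *work* is the circuit size and its *time* is the depth. The class NC consists of the problems solvable in polylogarithmic time with polynomial work.

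Matrix products, linear solves and singular value thresholding all take polylogarithmic time, to inverse-polynomial accuracy. For a method whose rounds consist of such operations, a lower bound on time is therefore a lower bound on rounds, up to polylogarithmic factors. For an arbitrary local solver, it bounds the number of rounds multiplied by the parallel time of a round.

### 2.1 Problem Formulation

Given rational data $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, convex losses $\ell_i$ and a 1-strongly convex regularizer $g$, the problem is

$$P^\star=\min_{w}\Big\{P(w):=\frac1n\sum_{i=1}^n\ell_i(x_i^\top w)+\lambda g(w)\Big\}.\tag{1}$$

The *quadratic loss* is $\ell_i(a)=\frac12(a-y_i)^2$ with $|y_i|\le1$. A *classification loss* is $\ell_i(a)=\ell(y_ia)$ with $y_i=\pm1$, where $\ell\ge0$ is convex, $\ell(0)>0$, and $\ell(a)\to0$ as $a\to\infty$. The hinge, squared hinge and logistic losses are of this kind. We use the regularizers

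$$g_2(w)=\tfrac12\|w\|^2,\qquad g_1(w)=\tfrac12\|w\|^2+\|w\|_1,\qquad g_{\rm tr}(w)=\tfrac12\|w\|^2+\|w\|_{\rm tr}.$$

In the last one, $w$ is read as a square matrix and $\|w\|_{\rm tr}$ is the sum of its singular values.

For $(1/\gamma)$-smooth losses, the round bound of [1] is governed by $\kappa=1+\sigma_{\max}\sigma'/(\lambda\gamma n)$, where $\sigma_{\max}$ and $\sigma'$ depend on the data and its partition. We need only the case of quadratic loss with data matrix $X=[x_1,\dots,x_n]=I$. There, for every partition,

$$\kappa=1+\frac1{\lambda n}.$$

### 2.2 Technical Assumptions

The problems considered here can be solved in time polynomial in the input length, $1/\lambda$ and $1/\epsilon$. A superpolylogarithmic lower bound on their parallel time would thus prove P ≠ NC. Our reductions are unconditional, and their consequences use one of the following assumptions.

**Assumption A.** P ≠ NC.

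**Assumption B.** EXP ≠ PSPACE.

**Assumption C.** For some $\alpha>0$, some problem in P has no parallel algorithm with polynomial work and time $O(S^\alpha)$ on inputs of length $S$.

*Notation.* For $a,u\in\mathbb F_2^L$ let $\chi_a(u)=(-1)^{a\cdot u}$. Every $f:\mathbb F_2^L\to\mathbb R$ has a unique expansion $f=\sum_a\hat f(a)\chi_a$. Its *spectrum* is the support of $\hat f$. In real-valued formulas, a bit $u_i$ is the number 0 or 1. For a multiset $A\subseteq\mathbb F_2^L$ we write

$$\rho_A(u)=\frac1{|A|}\sum_{a\in A}\chi_a(u).$$

## 3. The Framework

We reduce from the circuit value problem, which is P-complete [7]. A circuit has gates $1,\dots,L$, with $L\ge2$. Each gate is a constant or a Boolean function of two earlier gates, its parents. Let $v\in\mathbb F_2^L$ be the vector of true gate values, so that $v_L$ is the output.

For an assignment $u$, let $\mathrm{viol}_t(u)\in\{0,1\}$ indicate that $u$ breaks the rule of gate $t$. Define

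$$h(u)=1-u_L+\sum_{t=1}^L\mathrm{viol}_t(u),\qquad 0\le h\le R:=L+1.\tag{2}$$

If the output is 1, then $h(v)=0$. Otherwise $h\ge1$ everywhere. We want a small convex program that detects this difference robustly.

The usual relaxation bounds the error at a gate by the sum of the errors at its parents. Errors can then double at each level, which is why that relaxation needs exponential precision.

### 3.1 Certificates

For a list $\mathcal B$ of subsets of $\mathbb F_2^L$, let $\Sigma(\mathcal B)$ be the convex cone generated by the squares $f^2$ such that the spectrum of $f$ lies in some $B\in\mathcal B$. The size $|\mathcal B|$ is the total number of elements listed, counting repetitions.

We call $\mathcal B$ *polyhedral* if each of its sets is a subspace. A subspace is stored as a list of $r$ generators and counted as $2^r$ elements. Four rules follow directly from the definition.

- **(R1)** Certificates can be added by concatenating their lists.
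- **(R2)** A certificate can be multiplied by $f^2$, where $f$ has spectrum in $S$, by replacing each $B$ with the sumset $B+S$.
- **(R3)** One can substitute $u=Mu'+v$, with $M$ linear, by replacing each $B$ with $M^\top B$.
- **(R4)** A nonnegative function of $r$ linear forms is the square of a function with spectrum in their span.

In (R3) the new list does not depend on $v$, because a shift changes only the signs of Fourier coefficients. This lets a reduction write down the list without evaluating the circuit.

### 3.2 Certified Small-Bias Sets

**Definition 3.1.** Let $\delta>0$. A pair $(A,\mathcal B)$ is *$\delta$-certified in length $L$* if

$$u_i\,(\delta+\rho_A(u))\in\Sigma(\mathcal B)\quad\text{and}\quad u_i\,(\delta-\rho_A(u))\in\Sigma(\mathcal B)\qquad(i=1,\dots,L).$$

Thus $\rho_A(0)=1$, while $|\rho_A(u)|\le\delta$ provably holds for $u\ne0$. Adding the two certificates gives $u_i\in\Sigma(\mathcal B)$, so $\delta$ can always be increased. By (R3), the length can always be decreased.

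The first operation nearly squares the length.

**Lemma 3.2 (Product).** From a $\delta$-certified pair $(A,\mathcal B)$ in length $km$, one obtains a $(2\delta+2^{-k})$-certified pair $(A',\mathcal B')$ in length $m^2$ with

$$|A'|=|A|^2,\qquad|\mathcal B'|\le8m^22^k|A|^2|\mathcal B|.$$

If $\mathcal B$ is polyhedral, so is $\mathcal B'$.

The second operation nearly squares the bias.

**Lemma 3.3 (Squaring).** Let $(A,\mathcal B)$ be $\delta$-certified in length $L$, where $\delta=2^{-p}$ for a positive integer $p$ and $|A|$ is a power of 4. Then one obtains a $2\delta^2$-certified pair in the same length with

$$|A'|=2^{36p}|A|,\qquad|\mathcal B'|\le(|A|+1)(|\mathcal B|+2L).$$

Both bounds on $|\mathcal B'|$ are linear in $|\mathcal B|$. Even so, the order of the operations matters. Reducing the bias early is too costly, since every later product squares $|A|$. Reducing it only at the end is too costly as well, since each of about $\log\log L$ squarings multiplies $|\mathcal B|$ by a polynomial in $L$.

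We interleave the two. In the later stages, $\log(1/\delta)$ quadruples each time the logarithm of the length doubles. Both costs then form geometric series.

**Theorem 3.4.** For every $L\ge2$ there are $\frac1{4L+2}$-certified pairs $(A,\mathcal B)$ in length $L$ of each of the following kinds.

- **(a)** The size $|A|+|\mathcal B|$ is $L^{O(1)}$, and the pair is computable in space $O(\log L)$.
- **(b)** The list $\mathcal B$ is polyhedral, the size is $2^{O(\log^3L)}$, and the pair is computable in space $\log^{O(1)}L$.

### 3.3 From Small Bias to Circuits

Apply $\rho_A$ to the first $t$ coordinates of $u+v$. The result approximates the indicator that the first $t$ gates are all correct. Apart from violations of the gate rules, it provably drops by at most $2\delta$ per gate. Summing these losses gives the following.

**Lemma 3.5.** From a circuit and a $\frac1{4L+2}$-certified pair $(A,\mathcal B)$ in length $L$, one can compute in logarithmic space a list $\mathcal B^\star$ of size at most $16L(|\mathcal B|+2|A|)$ such that

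$$v_L=0\quad\Longrightarrow\quad h-\tfrac12\in\Sigma(\mathcal B^\star).$$

The union of $\mathcal B^\star$ contains 0 and the spectrum of $h$. If $\mathcal B$ is polyhedral, so is $\mathcal B^\star$.

## 4. Main Results

### 4.1 Complexity Bounds

**Theorem 4.1 (P-completeness).** There is a logarithmic-space map from circuits with $L$ gates to instances of (1) with the quadratic loss and $g=g_{\rm tr}$, together with rationals $p$ and $\epsilon>0$, such that $n,d,1/\lambda,1/\epsilon\le L^{O(1)}$ and

$$v_L=1\ \Rightarrow\ P^\star\le p,\qquad v_L=0\ \Rightarrow\ P^\star\ge p+\epsilon.$$

Approximating $P^\star$ is therefore P-complete, even with $1/\lambda$ and $1/\epsilon$ given in unary.

The proof also applies to semidefinite feasibility. Consider linear equations in a matrix variable, with coefficients bounded by 1. It is P-complete to decide whether they have a positive semidefinite solution with unit diagonal, or whether every positive semidefinite matrix leaves an inverse-polynomial residual.

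**Theorem 4.2 (Vector regularizers).** There are maps from circuits to instances of (1), computable in space $\log^{O(1)}L$ and with $n,d,1/\lambda\le2^{O(\log^3L)}$, that have the following properties.

**(a)** For any fixed classification loss and $g=g_2$,

$$v_L=1\ \Rightarrow\ P^\star\le0.01\,P(0),\qquad v_L=0\ \Rightarrow\ P^\star\ge0.99\,P(0).$$

**(b)** For the quadratic loss and $g=g_1$, the two implications of Theorem 4.1 hold with $1/\epsilon\le2^{O(\log^3L)}$.

The framework of [1] accepts any strongly convex regularizer, and its updates use that regularizer only through $\nabla g^*$, the gradient of the convex conjugate. At this level of generality we can determine the exponent of $\kappa$.

**Theorem 4.3 (Tight dependence on $\kappa$).** There is an NC map from circuits with $L$ gates and $T$ layers to instances of (1) with the quadratic loss, $X=I$, $n=d=L^{O(1)}$ and

$$\kappa=4T^2.$$

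The regularizer is finite and 1-strongly convex, and it is specified explicitly by the circuit. The following tasks take time $\log^{O(1)}L$ and work $L^{O(1)}$:

- **(a)** evaluating $\nabla g^*$, to any fixed inverse-polynomial accuracy, on the ball of radius $100T$;
- **(b)** computing the output of the circuit from any $w$ with $P(w)\le P^\star+\epsilon$, where $\epsilon=1/(32n\kappa^2)$.

The accelerated gradient method finds such a $w$ in time $\sqrt\kappa\,\log^{O(1)}n$ with polynomial work.

### 4.2 Discussion and Interpretation of the Results

**Corollary 4.4.**

1. Under Assumption A, trace-norm regularized least squares has no algorithm whose time is polylogarithmic, and whose work is polynomial, in the input length, $1/\lambda$ and $1/\epsilon$.
2. Under Assumption B, the same holds for the elastic net, and for the hinge, squared hinge and logistic losses with $g_2$. This remains true with quasi-polynomial work. For the three classification losses it holds at accuracy $\epsilon=0.9\,P(0)$.
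3. Under Assumption C, for no $\eta>0$ can the instances of Theorem 4.3 be solved in time $\kappa^{1/2-\eta}\log^{O(1)}n$ with polynomial work.

The reductions are deterministic, so the corollary extends to randomized algorithms under the randomized forms of the assumptions.

Hardness does not require $\lambda$ to be unusually small relative to $n$. Repeating every example equally often leaves $P$ unchanged, so in Theorems 4.1 and 4.2 we may assume $\lambda\ge1/\sqrt n$.

The results have limits. They are worst-case statements, and the polynomial in Theorem 4.1 has a very large degree. The regularizer in Theorem 4.3 is constructed for the proof. For $g_1$ and $g_2$ we obtain only quasi-polynomial reductions, because Lemma 3.3 uses a semidefinite inequality for which we have no small polyhedral substitute.

## 5. Discussion and Related Work

*Oracle Lower Bounds.* The $\sqrt\kappa$ bound for gradient oracles is classical [4]; see [8, 9] for recent treatments of randomized algorithms on quadratics. Parallel oracle bounds begin with Nemirovski [10]. In all of these results the objective is hidden from the algorithm. Theorem 4.3 keeps the chain of [4] and uses flat regions as Woodworth and Srebro do [11]. It replaces the hidden random directions with public encodings of the states of a computation.

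*Communication Lower Bounds.* Arjevani and Shamir [5] bound the number of rounds under a structural assumption on local computation. Bounds on the number of bits appear in [12, 13]. Dagan and Feldman [14] show that one round is not enough under local privacy or very short messages. These results are unconditional, but they do not apply when machines can exchange their data.

*Parallel Linear and Semidefinite Programming.* Linear programming is P-complete [6], even when the objective is only approximated [15]. Those reductions do not tolerate inverse-polynomial violations of the constraints. Several classes of linear and semidefinite programs admit parallel time polynomial in $1/\epsilon$ and $\log n$ [16, 17]. Long and Servedio [18] learn halfspaces in parallel time roughly proportional to the inverse margin, and ask whether polylogarithmic time is possible. Under Assumption B, Theorem 4.2 rules out achieving this with a general solver for (1). It does not address learners that output other kinds of predictors.

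*Interactive and No-Signaling Proofs.* The idea of limiting error growth by encoding each stage of a computation comes from this literature. Fortnow and Lund [19] give public-coin proofs for all of P with polynomial-time verifiers that use space $o(\log^2L)$. These yield linear programs of quasi-polynomial size. Kalai, Raz and Regev [20], building on [21], prove quasi-polynomial hardness results for approximate linear programming. We therefore do not claim the quasi-polynomial hardness of linear programming behind Theorem 4.2 as new; that theorem contributes its form for (1).

Goldwasser, Kalai and Rothblum [22] describe logarithmic-space verifiers for P. There the prover sends polynomially long messages that must be fixed before the evaluation point is disclosed. A position of that game is not described by $O(\log L)$ bits, and we do not know how to obtain a convex program of polynomial size from it. Theorem 3.4(a) is what gives us polynomial size.

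*Codes and Sum-of-Squares Proofs.* Small-bias sets are due to Naor and Naor [23]. Squaring their bias with an expander is an idea of Rozenman and Wigderson, described in [24]. Sum-of-squares proofs of code distance are used for list decoding in [25], and alternating a growth step with a repair step is familiar from [26]. Our contribution is to keep the entire certificate polynomial at inverse-polynomial bias. Theorem 4.3 uses DeVore's incoherent vectors [27] and Sudan's decoder [28]. Codes are also used to embed paths in Rubinstein's hardness results for fixed points [29].

## 6. Conclusion

Regularized loss minimization at polynomial condition number and accuracy can express every polynomial-time computation. Faster networks, more machines and better local solvers therefore cannot bring its worst-case running time down to polylogarithmic, unless P = NC. For general regularizers, Assumption C makes the accelerated exponent optimal. Two questions remain open for the Euclidean support vector machine: whether it is P-complete under reductions of polynomial size, and what its best exponent is.

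## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Regard the elements of $A$ as $k\times m$ matrices, and write $\rho=\rho_A$. Let $A'$ be the multiset of $m\times m$ matrices $a^\top b$ with $a,b\in A$. Since $\chi_{a^\top b}(U)=\chi_b(aU)$, we have

$$\rho_{A'}(U)=\mathbb E_{a\in A}\,\rho(aU).$$

Fix an entry $(i,l)$. For $a\in A$, let $Z_a(U)$ indicate that column $l$ of $aU$ is zero. Let $Z_{a,r}(U)$ indicate that the first nonzero entry of this column is in row $r$. These indicators sum to 1, so

$$\delta+Z_a\pm\rho(aU)=\sum_{r=1}^kZ_{a,r}\big(\delta\pm\rho(aU)\big)+\mathbb E_{b\in A}\,Z_a\big(1+\delta\pm\chi_b(aU)\big).\tag{3}$$

We have $Z_{a,r}=Z_{a,r}^2\cdot(aU)_{rl}$. Each term of the first sum therefore has a certificate, by the hypothesis, (R3) and (R2). Each term of the average over $b$ is a nonnegative function of $k+1$ linear forms, so (R4) applies.

Let $y$ be column $l$ of $U$. Then $Z_a=2^{-k}\sum_{c\in\mathbb F_2^k}\chi_a(cy^\top)$, and hence

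$$U_{il}\big(\delta+2^{-k}-\mathbb E_aZ_a\big)=2^{-k}\delta\,U_{il}+2^{-k}\sum_{c\ne0}U_{il}\big(\delta-\rho(cy^\top)\big).\tag{4}$$

If $c_r=1$, the $(r,i)$ entry of $cy^\top$ is $U_{il}$. So each term with $c\ne0$ has a certificate by (R3).

Multiply (3) by $U_{il}=U_{il}^2$, average over $a$, and add (4). The result is a certificate for $U_{il}(2\delta+2^{-k}\pm\rho_{A'})$.

For fixed $a$, all the $Z_{a,r}$ depend on the same $k$ linear forms. The lists used for one entry $(i,l)$ thus have total size at most

$$2^{k+1}|A||\mathcal B|+2^{k+2}|A|^2+2^k|\mathcal B|+2\le8\cdot2^k|A|^2|\mathcal B|.$$

There are $m^2$ entries. Only subspaces, linear images and sums with subspaces were introduced, so a polyhedral list stays polyhedral. ∎

### A.2 Proof of Lemma 3.3

Let $s=|A|$ and $\rho=\rho_A$. For every perfect square $s$, the Margulis–Gabber–Galil graph is an explicit 8-regular graph on $s$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [30, Section 8].

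Since $(5\sqrt2/8)^6<1/2$, its $12p$-th power has degree $2^{36p}$ and a normalized adjacency matrix $M$ with $\|M-\Pi\|\le\delta^2$. Here $\Pi$ is the matrix with all entries $1/s$.

Identify the vertices with the elements of $A$. Let $A'$ consist of $a+b$ over all directed edges $(a,b)$, and write $\rho'=\rho_{A'}$. The vector $\chi=(\chi_a(u))_{a\in A}$ has squared norm $s$, so

$$\delta^2\pm(\rho'-\rho^2)=\tfrac1s\,\chi^\top\big(\delta^2I\pm(M-\Pi)\big)\chi.$$

The matrix is positive semidefinite. This expression is therefore a sum of squares of functions with spectrum in $A$. Next,

$$u_i(\delta^2-\rho^2)=\frac{(\delta-\rho)^2\cdot u_i(\delta+\rho)+(\delta+\rho)^2\cdot u_i(\delta-\rho)}{2\delta}.$$

By (R2), this has a certificate on the sets $B+(A\cup\{0\})$ with $B\in\mathcal B$. Finally,

$$\begin{aligned}u_i(2\delta^2-\rho')&=u_i(\delta^2-\rho^2)+u_i\big(\delta^2-(\rho'-\rho^2)\big),\\u_i(2\delta^2+\rho')&=u_i\delta^2+u_i\rho^2+u_i\big(\delta^2+(\rho'-\rho^2)\big).\end{aligned}$$

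The terms not yet accounted for need one more set for each $i$, namely the sumset of $A\cup\{0\}$ and the spectrum of $u_i$. It has $2(s+1)$ elements. ∎

### A.3 Proof of Theorem 3.4

Let $J$ be the least integer with $2^{2^J}\ge4L+2$, so that $2^J=O(\log L)$. Logarithms are to base 2. In any length $L_0$, the *trivial pair* $A=\mathbb F_2^{L_0}$, $\mathcal B=(\mathbb F_2^{L_0})$ is $\delta$-certified for every $\delta>0$, because $u_i\rho_A=0$.

**(a)** For $0\le j\le J$ set

$$L_j=2^{2^j+2j+8},\qquad m_j=2^{2^j+j+5},\qquad k_j=\max\{6,\,2^{2j-J}\}.$$

Then $k_j\le2^{j+3}$, and so $k_jm_j\le L_j$. Also $m_j^2=L_{j+1}$ and $k_{j+1}\le4k_j$.

We construct $2^{-k_j}$-certified pairs $(A_j,\mathcal B_j)$ in length $L_j$, starting with the trivial pair in length 512. Stage $j$ has two steps.

1. Shorten the pair to length $k_jm_j$ and apply Lemma 3.2 with $k=k_j$. The result is $2^{-(k_j-2)}$-certified in length $L_{j+1}$.
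2. Apply Lemma 3.3 three times. Each application replaces the exponent $p$ by $2p-1$, so the final exponent is $8k_j-23\ge4k_j\ge k_{j+1}$.

All the multisets have sizes that are powers of 4, as Lemma 3.3 requires. The three exponents used in step 2 sum to at most $7k_j$, so

$$\log|A_{j+1}|\le2\log|A_j|+252k_j.$$

Since $\sum_{j\le J}k_j2^{-j}\le\sum_{j\le J}(6\cdot2^{-j}+2^{j-J})\le14$, it follows that

$$2^{-j}\log|A_j|\le512+126\cdot14.$$

Thus $\log|A_j|=O(2^j)$ with an absolute constant. Each of the four operations in stage $j$ therefore multiplies the size of the list by $2^{O(2^j)}$. Summing the exponents gives $\log|\mathcal B_j|=O(2^j)$.

At $j=J$ we have $L_J\ge L$ and $2^{-k_J}\le1/(4L+2)$, and both sizes are $L^{O(1)}$.

Each operation enumerates indices, follows walks in an explicit graph, and forms sums and matrix products over $\mathbb F_2$. Stage $j$ thus uses workspace $O(2^j)$. Compose the stages by recomputing bits of intermediate outputs when they are needed. The total workspace is $\sum_jO(2^j)=O(\log L)$.

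**(b)** Fix $k=2^J+J+1$ and start from the trivial pair in length $2k^2$, with $\delta_0=2^{-k}$. Apply only Lemma 3.2, always with this $k$.

After $j$ steps the length is $k^22^{2^j}$, the bias bound is $(2^{j+1}-1)2^{-k}$, and $\log|A_j|=2k^22^j$. Summing as before gives $\log|\mathcal B_j|=O(k^22^j)$. At $j=J$ the bias bound is at most $2^{-2^J}$, and $k^22^J=O(\log^3L)$. The list is polyhedral, and the space bound follows as in (a). ∎

### A.4 Proof of Lemma 3.5

Let $\Pi_t$ set all coordinates after the $t$-th to zero. Let $V_t$ be the span of the unit vectors of gate $t$ and its parents. The list $\mathcal B^\star$ consists of the sets

$$\Pi_{t'}B+V_t,\qquad1\le t\le L,\quad t'\in\{t-1,t\},$$

where $B$ ranges over $\mathcal B$ and over the subspaces $\{0,a\}$ with $a\in A$. All claims except the implication are immediate.

Put $\delta=1/(4L+2)$, $e=u+v$ and $\rho_t=\rho_A(\Pi_te)$. Then $\rho_0=1$. If gate $t$ has parents $a$ and $b$, write $e_t=\pi_1+\pi_2+\pi_3$, where

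$$\pi_1=e_te_a,\qquad\pi_2=e_t(1-e_a)e_b,\qquad\pi_3=e_t(1-e_a)(1-e_b).$$

For a constant gate, take $\pi_1=\pi_2=0$ and $\pi_3=e_t$. A wrong gate with correct parents breaks its rule, so $\pi_3\le\mathrm{viol}_t$.

When $e_t=0$ we have $\rho_t=\rho_{t-1}$. Hence $\rho_t-\rho_{t-1}=e_t(\rho_t-\rho_{t-1})$, which gives the identity

$$\begin{aligned}\rho_t-\rho_{t-1}+2\delta+\mathrm{viol}_t={}&e_t(\delta+\rho_t)+(\pi_1+\pi_2)(\delta-\rho_{t-1})+\pi_3(1-\rho_{t-1})\\&+\big[\mathrm{viol}_t-\pi_3+\delta(2-e_t-\pi_1-\pi_2)\big].\end{aligned}\tag{5}$$

Every term on the right lies in $\Sigma(\mathcal B^\star)$:

- The first does by Definition 3.1 and (R3).
- The second does by the same facts and (R2), since $\pi_1=\pi_1^2e_a$, $\pi_2=\pi_2^2e_b$ and $a,b<t$.
- The third is the average over $c\in A$ of $\pi_3(1-\chi_c(\Pi_{t-1}e))$, and (R4) applies to each of these.
- The bracket is a nonnegative function of at most three bits.

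If $v_L=0$, then $e_L=u_L$, and for the same reasons

$$1-u_L+\delta-\rho_L=e_L(\delta-\rho_L)+(1-e_L)(1+\delta-\rho_L)\in\Sigma(\mathcal B^\star).$$

Add this to the sum of (5) over $t$. The $\rho_t$ telescope, leaving $h-1+(2L+1)\delta=h-\frac12$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2(b)

In both cases we construct $n$ linear equations in a variable $W\in\mathbb R^d$, with residual vector $r(W)$, and an integer $N$. Put $G=2Rd$. Let $\|\cdot\|_\diamond$ be the trace norm or the $\ell_1$ norm, respectively. We establish three properties.

1. Every coefficient vector and right-hand side has Euclidean norm at most $G$.
2. If $v_L=1$, some $W$ has $r(W)=0$ and $\|W\|\le\|W\|_\diamond=N$.
3. If $v_L=0$, every $W$ has $\|W\|_\diamond\ge N+\frac1{2R}-G\|r(W)\|$.

*Trace norm.* Use Theorem 3.4(a) and Lemma 3.5. Let $B$ be the union of $\mathcal B^\star$ with repetitions removed, and put $N=|B|$. The variable is a matrix indexed by $B\times B$, so $d=N^2$.

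Set $m_0=1$. For each nonzero $c\in B+B$, let $m_c$ be the first entry $W_{ab}$ with $a+b=c$. The equations are

$$W_{ab}=m_{a+b}\quad(a,b\in B),\qquad\sum_c\hat h(c)\,m_c=0.$$

Denote the residual of the last equation by $r_0$. Property 1 follows from Parseval's identity and $|h|\le R$. Property 2 holds for $W_{ab}=\chi_a(v)\chi_b(v)$.

If $v_L=0$, Lemma 3.5 gives a matrix $Q\succeq0$ with $h-\frac12=\sum_{a,b}Q_{ab}\chi_{a+b}$. Let $M_{ab}=m_{a+b}$. Comparing Fourier coefficients gives

$$\operatorname{tr}Q=\hat h(0)-\tfrac12\le R,\qquad\langle Q,M\rangle=r_0-\tfrac12.$$

Thus $I-Q/R$ has operator norm at most 1. Also $\operatorname{tr}M=N$, and $\|W-M\|\le\|r\|$ in Frobenius norm. Therefore

$$\|W\|_{\rm tr}\ge\langle I-Q/R,W\rangle\ge N+\frac{1/2-r_0}R-\sqrt N\,\|r\|,$$

which implies property 3.

If in addition $W\succeq0$, then $0\le\langle Q,W\rangle\le r_0-\frac12+R\|r\|$, so $\|r\|\ge1/(4R)$. After dividing the equations by $G$, this proves the statement about semidefinite feasibility.

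*The $\ell_1$ norm.* Use Theorem 3.4(b) and Lemma 3.5, and let $N$ be the number of subspaces in $\mathcal B^\star$. For a subspace $V$ with generators $a_1,\dots,a_k$ and for $\sigma\in\mathbb F_2^k$, let $\varphi_{V,\sigma}(u)$ indicate that $a_j\cdot u=\sigma_j$ for all $j$. Any square of a function with spectrum in $V$ is a nonnegative combination of these indicators. So if $v_L=0$,

$$h-\tfrac12=\sum_{V,\sigma}\beta_{V,\sigma}\,\varphi_{V,\sigma},\qquad0\le\beta_{V,\sigma}\le R.\tag{6}$$

The upper bound follows by evaluating at a point where $\varphi_{V,\sigma}=1$. Indicators that vanish identically get coefficient 0.

Take one variable $W_{V,\sigma}$ per indicator. For $\omega\in\mathbb F_2^k$ define

$$\mu_{V,\omega}=\sum_\sigma(-1)^{\omega\cdot\sigma}W_{V,\sigma},\qquad c(V,\omega)=\sum_j\omega_ja_j.$$

Set $m_0=1$, and for $c\ne0$ let $m_c$ be the first $\mu_{V,\omega}$ with $c(V,\omega)=c$. The equations are $\mu_{V,\omega}=m_{c(V,\omega)}$ and $\sum_c\hat h(c)m_c=0$. Their coefficient vectors have norm at most $2\sqrt d$ and $Rd$, respectively, which gives property 1. Property 2 holds for $W_{V,\sigma}=\varphi_{V,\sigma}(v)$.

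Let $M_{V,\sigma}=\sum_c\hat\varphi_{V,\sigma}(c)m_c$. Fourier inversion gives $|W_{V,\sigma}-M_{V,\sigma}|\le\|r\|$, and $\sum_\sigma M_{V,\sigma}=1$ for each $V$. If $v_L=0$, then (6) gives $\sum\beta_{V,\sigma}M_{V,\sigma}=r_0-\frac12$. Hence

$$\|W\|_1\ge\sum_{V,\sigma}\Big(1-\frac{\beta_{V,\sigma}}R\Big)W_{V,\sigma}\ge N+\frac{1/2-r_0}R-d\,\|r\|,$$

which implies property 3.

*The regression instance.* Set

$$\theta=\frac1{4RN^2},\qquad\lambda=\frac\theta{4RnG^4}.$$

Turn each equation $\langle\tilde x_i,W\rangle=\tilde y_i$ into the example $x_i=\tilde x_i/G$, $y_i=\theta\tilde y_i/G$. Then

$$P(\theta W)=\frac{\theta^2\|r(W)\|^2}{2nG^2}+\lambda\theta\|W\|_\diamond+\frac{\lambda\theta^2}2\|W\|^2.$$

If $v_L=1$, property 2 gives $P^\star\le p:=\lambda\theta(N+\frac1{8R})$. If $v_L=0$, property 3 and minimization over $\|r\|$ give

$$P^\star\ge\lambda\theta\Big(N+\frac1{2R}\Big)-\frac{\lambda^2nG^4}2=p+\frac{\lambda\theta}{4R}.$$

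Take $\epsilon=\lambda\theta/(4R)$. All parameters are polynomial in $L$ and $|\mathcal B^\star|$, and the instance can be written down in space logarithmic in these quantities. Membership in P follows by running the proximal gradient method.For definiteness, the decision problem may be taken to ask whether $P^\star\le p$ or $P^\star\ge p+\epsilon$, given that one of the two holds. ∎

### A.6 Proof of Theorem 4.2(a)

Use the polyhedral list from Section A.5, and index the $d$ coordinates by the distinct elements of its union. List all the indicators $\varphi_{V,\sigma}$, together with the function $-h$. Append copies of the zero function until they make up 99% of the list. Call the resulting functions $f_1,\dots,f_n$.

Set $\theta=1/(2Rn)$. Let $x_i$ be the vector of Fourier coefficients of $(f_i+\theta)/(R+1)$, and let $y_i=1$. Parseval's identity gives $\|x_i\|\le1$. Note that $P(0)=\ell(0)$.

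Suppose $v_L=1$. Then $f_i(v)\ge0$ for every $i$. Fix a constant $a_0>0$ such that $\ell(a)\le\ell(0)/200$ for all $a\ge a_0$. The vector

$$w_c=\frac{a_0(R+1)}\theta\,\chi_c(v)$$

has $x_i^\top w\ge a_0$ for all $i$. Choose $\lambda=c_\ell\,\theta^2/((R+1)^2d)$, where $c_\ell$ is a positive rational constant with $c_\ell\le\ell(0)/(100a_0^2)$. Then $P(w)\le0.01\,\ell(0)$.

Suppose $v_L=0$. For $s\in[0,1]$, define weights $\omega_i\in[0,1]$ as follows. Each appended zero gets weight 1, each $\varphi_{V,\sigma}$ gets $s\beta_{V,\sigma}/R$, and $-h$ gets $s/R$. By (6),

$$\sum_i\omega_i(f_i+\theta)=-\frac s{2R}+\theta\sum_i\omega_i,$$

which is a constant function. Its value is positive at $s=0$ and nonpositive at $s=1$, so it vanishes for some $s$. For that $s$ we have $\sum_i\omega_ix_i=0$. Nonnegativity of $\ell$ and Jensen's inequality now give, for every $w$,

$$P(w)\ge\frac1n\sum_i\omega_i\,\ell(x_i^\top w)\ge\frac{\sum_i\omega_i}n\,\ell(0)\ge0.99\,\ell(0).\qquad∎$$

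### A.7 Proof of Theorem 4.3

Let $F_t:\mathbb F_2^L\to\mathbb F_2^L$ add to each coordinate in layer $t$ the value that its gate computes from its parents. The parents lie in earlier layers, so $F_t$ is an involution. Put $v^0=0$ and $v^t=F_t(v^{t-1})$. Then $v^T=v$. Set

$$\kappa=4T^2,\qquad\tau=\frac1{2T},\qquad R_0=100T,\qquad\Gamma=\frac{4R_0}\tau,\qquad r=2\Gamma^3L,$$

and let $q$ be a prime between $r^2$ and $2r^2$.

**Encoding states.** For $u\in\{0,1\}^L$, let $p_u\in\mathbb F_q[X]$ be the polynomial with coefficient vector $u$. Define a unit vector $e_u$, indexed by pairs $(j,\sigma)$ with $0\le j<r^2$ and $\sigma\in\mathbb F_q$. Its entry is $1/r$ if $\sigma=p_u(j)$, and 0 otherwise.

For $u\ne u'$ we have $0\le\langle e_u,e_{u'}\rangle\le L/r^2$. So the Gram matrix of at most $\Gamma^2$ distinct such vectors has norm at most 2. For $\|z\|\le R_0$ define

$$\Lambda(z)=\{u:|\langle e_u,z\rangle|\ge\tau/2\}.$$

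Any $k\le\Gamma^2$ members of this set satisfy $k\tau^2/4\le2R_0^2$, that is, $k\le\Gamma^2/2$. Hence $|\Lambda(z)|\le\Gamma^2/2$.

**Computing $\Lambda(z)$ in NC.** Let $S$ be the set of coordinates with $|z_{j,\sigma}|\ge\tau/(4r)$, so that $|S|\le r^2\Gamma^2$. For $u\in\Lambda(z)$, the coordinates outside $S$ contribute at most $\tau/4$ to $|\langle e_u,z\rangle|$. By Cauchy–Schwarz, the graph of $p_u$ therefore contains at least $r^2/\Gamma^2$ points of $S$.

Since $(r\Gamma+1)^2>|S|$, some nonzero polynomial $Q(X,Y)$, of degree at most $r\Gamma$ in each variable, vanishes on $S$. It can be found in NC, because linear systems over $\mathbb F_q$ can be solved in NC [31, 32]. The degree of $Q(X,p_u(X))$ is at most $r\Gamma L<r^2/\Gamma^2$, so this polynomial is zero for each $u\in\Lambda(z)$.

Let $m\le r\Gamma<q$ be the multiplicity of $p_u$ as a root of $Q$. Then $p_u$ is a root of $\partial_Y^{m-1}Q$. Moreover, $(\partial_Y^mQ)(X,p_u(X))$ is a nonzero polynomial of degree less than $q$, so it is nonzero at some $j\in\mathbb F_q$. Starting from the value $p_u(j)$, Newton iteration for $\partial_Y^{m-1}Q$ in powers of $X-j$ recovers $p_u$ in $\lceil\log L\rceil$ steps.

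Try all triples $(m,j,\sigma)$ in parallel, with $\sigma$ as the starting value, and test each resulting candidate. This computes $\Lambda(z)$.

**The regularizer.** For $z=(z_0,\dots,z_T)$ define

$$\Phi(z)=\frac12\sum_{t=1}^T\sum_{u\in\{0,1\}^L}\big(\langle e_u,z_{t-1}\rangle-\langle e_{F_t(u)},z_t\rangle-\tau\big)_+^2+\frac12\big(\|z\|-R_0\big)_+^2.$$

Set $g=\frac12\|\cdot\|^2+\Phi^*$. The function $\Phi$ is convex and differentiable, and it is minimized at 0. Its last term gives $0\le\Phi^*(w)\le R_0\|w\|+\frac12\|w\|^2$. So $g$ is finite and 1-strongly convex.

Suppose $\|z\|\le R_0$. The term $(t,u)$ can be nonzero only if $u\in\Lambda(z_{t-1})$ or $F_t(u)\in\Lambda(z_t)$. There are at most $\Gamma^2$ such $u$ for each $t$, and they can be listed in NC. Thus $\nabla\Phi(z)$ is computable in NC.

On this ball $\Phi$ is piecewise quadratic. By the Gram matrix bound, the second derivative of each piece in a direction $\zeta$ is at most

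$$\sum_{t=1}^T4\big(\|\zeta_{t-1}\|^2+\|\zeta_t\|^2\big)\le8\|\zeta\|^2.$$

The conjugate $g^*$ is the Moreau envelope of $\Phi$, so $\nabla g^*(x)=x-\operatorname{prox}_\Phi(x)$. The proximal map is nonexpansive and fixes 0, so it maps the ball into itself. Computing it is a minimization over the ball with condition number at most 9. Projected gradient descent reaches inverse-polynomial accuracy in $O(\log L)$ steps. This proves (a).

**The minimizer.** Given $\xi_T\in[1,2]$, define backwards

$$\Delta_t=\frac1\kappa\sum_{s=t}^T\xi_s,\qquad\xi_{t-1}=\xi_t+\Delta_t+\tau\qquad(t=T,\dots,1).$$

As long as the values defined so far are at most $2\xi_T$, the next increment is at most $\xi_T/T$. By induction, $\xi_T\le\xi_t\le2\xi_T$ for all $t$. By continuity we can then choose $\xi_T$ so that $\sum_{t=0}^T\xi_t=2(T+1)$. Put

$$z^\star=(\xi_te_{v^t})_{t=0}^T,\qquad b=\frac{2(T+1)}\kappa\,(e_{v^0},0,\dots,0).$$

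At $z^\star$, every term with $u\ne v^{t-1}$ vanishes, because $4L/r^2\le\tau$. Block $t$ of $\nabla\Phi(z^\star)$ is therefore $(\Delta_{t+1}-\Delta_t)e_{v^t}$, with the convention $\Delta_0=\Delta_{T+1}=0$. It follows that

$$\nabla\Phi(z^\star)+z^\star/\kappa=b.$$

Take $X=I$, $\lambda n=1/(\kappa-1)$ and $y=\kappa\lambda n\,b$. These data can be written down without evaluating the circuit. For

$$P(w)=\frac1{2n}\|w-y\|^2+\lambda g(w),$$

the optimality condition is $\kappa(b-w)\in\partial\Phi^*(w)$, or equivalently $w=\nabla\Phi(\kappa(b-w))$. The minimizer is thus $w^\star=b-z^\star/\kappa$.

**Reading the output.** The function $P$ is $(1/n)$-strongly convex. So $P(w)\le P^\star+\epsilon$ implies $\|w-w^\star\|\le1/(4\kappa)$, and $-\kappa w_T$ lies within $1/4$ of $\xi_Te_v$. Its inner product with $e_v$ is at least $3/4$. With every other $e_u$ it is at most $1/4+2L/r^2<1/2$. Computing $\Lambda(-\kappa w_T)$ therefore identifies $v$. This proves (b).

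**The upper bound.** After rescaling, the dual problem is to minimize

$$\psi(x)=g^*(x)+\frac{\lambda n}2\|x\|^2-y^\top x.$$

Its condition number is at most $\kappa$. Its minimizer $z^\star+w^\star$ has norm at most $4\sqrt{T+1}+1\le8T$. At $w=\nabla g^*(x)$, the duality gap equals $\|\nabla\psi(x)\|^2/(2n)$.

Run the accelerated gradient method with projection onto the ball of radius $8T$. It evaluates gradients only within radius $24T$, and it reaches gap $\epsilon$ in $O(\sqrt\kappa\log n)$ steps. Inverse-polynomial accuracy in each step is sufficient [33], so (a) applies. ∎

### A.8 Proof of Corollary 4.4

For the named losses and regularizers, $P(w)$ can be evaluated to inverse-polynomial accuracy in NC. For the trace norm, apply a polynomial approximation of the square root to $w^\top w$. An algorithm that returns an approximate minimizer therefore also approximates $P^\star$. Part 1 now follows from Theorem 4.1.

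For part 2, uniform circuits of polylogarithmic depth and quasi-polynomial size can be evaluated in polylogarithmic space. Here uniformity means that the circuits are generated in polylogarithmic space. Composing such an algorithm with Theorem 4.2 solves the circuit value problem in polylogarithmic space. Now apply this to the circuit of an exponential-time computation, whose gates can be generated in polynomial space. This gives EXP = PSPACE.

For part 3 we may assume $\eta<1/2$. The layers of a circuit can be computed in NC. By Theorem 4.3, the supposed algorithm then evaluates circuits of size $L$ and depth $T$ in time $T^{1-2\eta}\log^{O(1)}L$ with polynomial work.

This evaluator is itself a uniform circuit of polynomial size, so the same procedure applies to it. After any fixed number $j$ of repetitions, the work is still polynomial and the time is

$$T^{(1-2\eta)^j}\log^{O(1)}L.$$

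Taking $j$ large enough solves any given problem in P in time $O(S^\alpha)$, for any given $\alpha>0$. This contradicts Assumption C. ∎
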